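# A Square-Root Law for Honest Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A query to Yang's honest SQ-oracle names a boolean function and a number of fresh examples on which to average it. An algorithm pays for the total number $N$ of examples, so it may ask as many as $N$ questions, each depending on all earlier answers. We ask how many it needs, and show that the answer is about $\sqrt N$. We prove three results, each for every concept class under a known distribution. First, the answers carry only $O(\sqrt N)$ bits about the target, so the cost of learning is at least of the order of the *square* of the metric entropy. Second, every algorithm can be run in $r$ rounds at cost $N^{O(1)}2^{O(\sqrt N/r)}$, and the exponent $\sqrt N/r$ is optimal. Third, every algorithm can be simulated with $\tilde O(\sqrt N)$ queries at cost $\tilde O(N)$. In the simulation of the honest oracle by an adversarial one due to Feldman et al., this reduces the number of queries from $N$ to $\tilde O(\sqrt N)$, which is optimal up to logarithmic factors.

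## 1 Introduction

### 1.1 The Honest Statistical Query Model

In the Statistical Query (SQ) model of Kearns [K93], a learner receives estimates of probabilities, with errors chosen by an adversary. Yang [Y01, Y05] studied an *honest* oracle, whose errors come from sampling. It answers a query $(g,M)$ with the average of the boolean function $g$ on $M$ fresh labeled examples. The cost of an algorithm is its *total sample count* $N$, the sum of all the $M$'s. Yang proved $N=\Omega(d/\log d)$ for classes of SQ-dimension $d$.

One advantage that Yang lists for this model is that the number of queries drops out of the accounting. Indeed, $(g,M)$ can always be replaced by $M$ queries of sample count one, and later work generally treats the oracle in this one-bit form [FGR+17]. We ask about the opposite replacement.

*Can the one-bit queries of an arbitrary adaptive algorithm be merged into a few large ones, without spending many more examples?*

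The algorithm may never repeat a query function, and each answer may change all later queries. Nevertheless, the answer is yes.

### 1.2 Lower Bounds for One-Bit Queries

Suppose a class contains $K$ well-separated concepts. Counting answer bits shows that learning it requires $N=\Omega(\log K)$. Bounds quadratic in the dimension are known for particular estimation problems under communication or privacy constraints [DR19, ACL+20]. Their proofs use hard families with independent coordinates. We know of no earlier quadratic bound that assumes only separation.

### 1.3 Simulations and Adaptivity

Ben-David and Dichterman [BD98] showed that one-bit queries and adversarial queries are polynomially equivalent. Feldman et al. [FGR+17] sharpened this: $N$ one-bit queries can be simulated by $N$ queries to the adversarial oracle $\mathsf{VSTAT}(O(N))$. Multiplicative weights can answer many queries of tolerance $\tau$ with a number of updates proportional to $1/\tau^2$ [HR10, F17a]. This saves nothing here, since the simulation needs $\tau\approx1/\sqrt N$.

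Removing adaptivity can be exponentially expensive [KLN+11, DF19, DaF20]. In the other direction, guessing the answers simulates any honest algorithm in $r$ rounds at cost about $r2^{N/r}$.

### 1.4 Our Contributions

Fix any concept class, a known distribution on examples, and an algorithm of total sample count $N$.

The first result (Theorem 1) bounds the mutual information between the target and the transcript by $2\sqrt{N\log2}$. It improves the counting bound to $N=\Omega(\log^2K)$ for every class. Yang points out that the total sample count measures time and may exceed the sample complexity. Our bound shows that, for constant accuracy and up to a constant factor in the error, it is *always* at least quadratic in the sample complexity.

The second result (Theorem 2) determines the worst-case price of limited adaptivity. With $r$ rounds, total sample count $N^{O(1)}2^{O(\sqrt N/r)}$ always suffices, and $2^{\Omega(\sqrt N/r)}$ is sometimes necessary.

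The third and main result (Theorem 3) answers our question. The whole transcript can be simulated with $\tilde O(\sqrt N)$ honest queries and total sample count $\tilde O(N)$. It can also be simulated with $\tilde O(\sqrt N)$ queries to $\mathsf{VSTAT}(\tilde O(N))$. By Theorem 2, reducing the number of queries to $N^{1/2-\gamma}$ can cost $2^{\Omega(N^\gamma)}$ examples.

The upper bounds extend to an unknown distribution on $n$-bit examples, with $\sqrt{Nn}$ in place of $\sqrt N$. Our simulators are efficient in their use of the oracle. We make no claim about their running time.

Several ingredients come from elsewhere. The telescoping sum in Theorem 1 resembles the pinning lemma [M08, RT12]. Rejection sampling of blocks of a transcript is used in protocol compression [BBCR10]. Closest in spirit is the work of Anari et al. on parallel sampling [AGR24, ABC+25]. The latter paper guesses and verifies blocks to sample $n$ coordinates in $\tilde O(\sqrt n)$ rounds. It uses an oracle for conditional marginals and still makes at least $n$ queries. We must verify a block *without asking the queries in it*. For this we combine random-sign sketches [AMS99], multiplicative weights [HR10], and a Bernoulli factory in the sense of [KO94].

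### 1.5 Organization of the Rest of the Paper

Section 2 fixes the model. Sections 3, 4 and 5 treat information, rounds and queries. Section 6 lists open problems.

## 2 Notations and Definitions

### 2.1 Mathematical Notations

Logarithms are natural unless a base is shown. For a distribution $P$ and a function $\phi$, we write $P[\phi]$ for the expectation. We write $\mathsf{KL}$ for KL-divergence and $I$ for mutual information, and use their standard properties freely [CT06]. Distance between distributions means total variation distance. The notation $\tilde O$ hides powers of $\log N$.

### 2.2 Learning Concepts

Let $D$ be a distribution on a finite set $\Sigma$. A *concept* is a function $f:\Sigma\to\{-1,+1\}$, and the distance between two concepts is the probability under $D$ that they disagree. The *error* of a hypothesis is its distance from the target. We write $P_f$ for the distribution of $(x,f(x))$.

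We work with any family $\mathcal P$ of distributions on a finite set $\mathcal Z$, and measure its size as in [F17a].

**Definition 1 (Radius)** *The family $\mathcal P$ has* radius $R$ *if there is a known distribution $Q_0$ with $\mathsf{KL}(P\|Q_0)\le R$ for all $P\in\mathcal P$.*

Every concept class under a known $D$ has radius $\log2$: let $Q_0$ draw $x$ from $D$ and attach a uniform label. The same holds with arbitrary label noise. The family of all distributions on $\mathcal Z$ has radius $\log|\mathcal Z|$.

### 2.3 The Statistical Query Model

Query functions map $\mathcal Z$ to $\{0,1\}$.

**Definition 2 (Honest SQ-Oracle, [Y01])** *On a query $(g,M)$, the honest oracle for $P$ returns the average of $g$ on $M$ fresh independent samples from $P$.*

**Definition 3 (VSTAT Oracle, [FGR+17])** *On a query $g$ with $p=P[g]$, the oracle $\mathsf{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.*

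Unless we speak of expectations, a bound on the total sample count holds for every sequence of answers. An algorithm has $r$ *rounds* if it submits its queries in $r$ batches, each depending only on its coins and the answers to earlier batches.

Throughout, $A$ is an honest algorithm of total sample count $N\ge2$. By splitting and padding, we assume that it makes exactly $N$ queries of sample count one. Its *transcript* consists of its coins and the $N$ answers. An algorithm *simulates $A$ with error $\delta$* if, for every $P\in\mathcal P$, its output distribution is within distance $\delta$ of that of the transcript. We always take $0<\delta\le1/2$.

## 3 The First Result: Information

**Theorem 1** *Let $J$ be a random variable with finite range, independent of the coins of $A$, and let $T$ be the transcript of $A$ on the distribution $P_J$. Let $X$ be one further sample from $P_J$. Then*
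$$I(J;T)\le2\sqrt{N\cdot I(J;X)}.$$
*If the distributions $P_j$ lie in a family of radius $R$, then $I(J;T)\le2\sqrt{NR}$.*

The idea is that an answer which is informative about the target also helps to predict the answer to the same query on $X$. Only a limited amount can ever be learned about $X$.

### 3.1 Asking the Same Query Twice

**Lemma 1** *Let $Y,Y'$ be bits that are independent and identically distributed given $J$. Then $I(J;Y)^2\le4I(Y;Y')$.*

**Proof:** Let $p_y=\Pr[Y=y\mid J]$ and $q_y=E[p_y]$. We may assume $q_0,q_1>0$. Put $z_y=\log(E[p_y^2]/q_y^2)\ge0$. Jensen's inequality, with weights $p_y/q_y$, gives
$$I(J;Y)=\sum_yq_y\,E\Big[\frac{p_y}{q_y}\log\frac{p_y}{q_y}\Big]\le q_0z_0+q_1z_1.$$
Let $w$ be the joint distribution of $(Y,Y')$. Then
$$I(Y;Y')=\sum_{y,y'}\Big(w(y,y')\log\frac{w(y,y')}{q_yq_{y'}}-w(y,y')+q_yq_{y'}\Big),$$
and every term is nonnegative. Keep the two diagonal terms, where $w(y,y)=q_y^2e^{z_y}$. Since $ze^z-e^z+1\ge z^2/2$ for $z\ge0$,
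$$I(Y;Y')\ge\tfrac12\big((q_0z_0)^2+(q_1z_1)^2\big)\ge\tfrac14(q_0z_0+q_1z_1)^2.\qquad\blacksquare$$

### 3.2 Proof of Theorem 1

Let $Y_t$ be the $t$-th answer, and let $T_t$ consist of the coins and the first $t$ answers. A value of $T_{t-1}$ determines the next query function $g_t$. Given this value and $J$, the bits $Y_t$ and $g_t(X)$ are independent and identically distributed. Apply Lemma 1 for each value of $T_{t-1}$, and average using Jensen's inequality:
$$I(J;Y_t\mid T_{t-1})^2\le4I(g_t(X);Y_t\mid T_{t-1})\le4I(X;Y_t\mid T_{t-1}).$$
By the chain rule and Cauchy–Schwarz,
$$I(J;T)^2\le N\sum_tI(J;Y_t\mid T_{t-1})^2\le4N\,I(X;T).$$
Since $X$ and $T$ are independent given $J$, we have $I(X;T)\le I(X;J)$. Finally, $I(X;J)\le E[\mathsf{KL}(P_J\|Q_0)]\le R$. ■

### 3.3 Applications

**Corollary 1** *Suppose a class contains $K\ge4$ concepts with pairwise distances greater than $2\epsilon$. If $A$ achieves error $\epsilon$ with probability $1-\delta$ for every target, then*
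$$N\ge\frac{\big((1-\delta)\log K-\log2\big)^2}{4\log2}.$$

**Proof:** Let $J$ select one of the $K$ concepts uniformly. A hypothesis of error at most $\epsilon$ determines $J$. Fano's inequality gives $I(J;T)\ge(1-\delta)\log K-\log2$, and Theorem 1 applies with $R=\log2$. ■

Both bounds are tight up to constants. Consider all concepts on $k$ equally likely points, with $\epsilon=1/8$. Here $\log K=\Omega(k)$. Asking about each point with sample count $100k$ learns the class, so its complexity is $\Theta(k^2)$. Its SQ-dimension is only $O(k)$.

A maximal set of concepts with pairwise distances greater than $2\epsilon$ is also a $2\epsilon$-cover. By Corollary 1, a class learnable with total sample count $N$ has such a cover of size $2^{O(\sqrt N)}$. Empirical risk minimization over the cover [BI91] achieves error $O(\epsilon)$, with constant confidence, from $O(\sqrt N/\epsilon)$ ordinary examples. This is the quadratic gap stated in Section 1.4.

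## 4 The Second Result: Rounds

**Theorem 2**

*(a) On a family of radius $R$, and for every $1\le r\le N$, the algorithm $A$ can be simulated with error $\delta$ in $r$ rounds with total sample count*
$$O\big(N^4\log(N/\delta)\big)\cdot\exp\Big(\frac{4\sqrt{NR}+8}{\delta r}\Big).$$

*(b) For every $1\le r\le\sqrt N/100$ there is a concept class, under a known distribution, that can be learned exactly with probability $9/10$ and total sample count $N$. Every $r$-round algorithm that learns it to error $1/8$ with probability $2/3$ has total sample count at least $2^{\sqrt N/(30r)}$.*

### 4.1 The Upper Bound

We use the redundancy–capacity theorem.

**Lemma 2 ([CT06, Theorem 13.1.1])** *Let $\{\pi_j\}$ be distributions on a finite set. Suppose $I(J;Y)\le C$ whenever $J$ has finite range and $Y$ is drawn from $\pi_J$. Then some distribution $\sigma$ satisfies $\mathsf{KL}(\pi_j\|\sigma)\le C$ for all $j$.*

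The reference treats finite families. The general case follows by compactness of the simplex.

**Proof: (of Theorem 2(a))** Draw and fix the coins of $A$. It becomes a binary tree of depth $N$, with a query function $g_u$ at each internal node $u$. Let $\pi_P$ be the distribution of the leaf reached under $P$. We identify a distribution on leaves with a random walk down the tree.

By Theorem 1 and Lemma 2, there is a walk $\sigma$ with $\mathsf{KL}(\pi_P\|\sigma)\le2\sqrt{NR}$ for all $P\in\mathcal P$. Replace each of its transition probabilities $s$ by $(1-1/N)s+1/(2N)$. This increases the divergence by at most $\log4<2$.

Imagine a table holding an independent answer $\hat p_u$ to the query $(g_u,N)$ for every node $u$. The simulator obtains an entry from the oracle the first time it needs it. Let $\hat\pi$ be the walk with transition probabilities $\hat p_u$. By independence, $E[\hat\pi]=\pi_P$.

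Write $\mathsf{kl}$ for the divergence between bits, and let $p_u=P[g_u]$. For $0<s<1$,
$$E[\mathsf{kl}(\hat p_u\|s)]=\mathsf{kl}(p_u\|s)+E[\mathsf{kl}(\hat p_u\|p_u)]\le\mathsf{kl}(p_u\|s)+1/N,$$
because $\mathsf{kl}(x\|p)\le(x-p)^2/(p(1-p))$. (If $p_u\in\{0,1\}$, then $\hat p_u=p_u$.) The probability that $\hat\pi$ visits $u$ is independent of $\hat p_u$, so the chain rule gives
$$E[\mathsf{KL}(\hat\pi\|\sigma)]\le2\sqrt{NR}+3.\tag{1}$$

Now fix the table. Let $\rho(u)$ be the probability that $\hat\pi$ visits $u$, divided by the probability that $\sigma$ does. Put $b=(4\sqrt{NR}+8)/(\delta r)$. The *exit* of a path from $u$ is its first node $v$ that is a leaf or has $\rho(v)>e^b\rho(u)$. One transition multiplies $\rho$ by at most $2N$, so $\rho(v)\le2Ne^b\rho(u)$.

The simulator starts at the root. In a round starting at $u$, it draws $\lceil2Ne^b\log(2r/\delta)\rceil$ independent paths from $u$ to a leaf according to $\sigma$. It obtains all their table entries in one batch. It accepts each path with probability $\rho(v)/(2Ne^b\rho(u))$, where $v$ is its exit, and moves to the exit of the first accepted path.

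Each path is accepted with probability exactly $1/(2Ne^b)$, and an accepted exit is distributed as the exit of $\hat\pi$ from $u$. Thus the simulator follows $\hat\pi$, except with probability $\delta/2$ that some round accepts nothing.

If no leaf is reached in $r$ rounds, the walk has visited a node with $\rho>e^{rb}$. The set $F$ of leaves below such nodes has $\sigma(F)\le e^{-rb}$. By data processing,
$$\hat\pi(F)\le\frac{\mathsf{KL}(\hat\pi\|\sigma)+\log2}{rb}.$$
By (1), this has expectation at most $\delta/2$ over the table. So the error is at most $\delta$. Each path costs at most $N^2$ samples, which gives the stated count. ■

### 4.2 The Lower Bound

We chain copies of the masked parity construction of [KLN+11].

**Proof: (of Theorem 2(b))** Let $k=r+1$ and $m=\lfloor\sqrt{N/40}/k\rfloor$. Then $m\ge5$ and $m\ge\sqrt N/(15r)$. A concept is indexed by $s_1,\dots,s_k\in\{0,1\}^m$. Put $s_0=0$, and let $\chi_s$ be the parity function with index $s$.

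The domain is a union of *cells*, each a copy of $\{0,1\}^m$ with the uniform distribution.

- For $j\le k$, level $j$ has $m$ cells, each of probability $1/(2km)$. In its $i$-th cell the label of $x$ is $(-1)^{s_{j,i}}\chi_{s_{j-1}}(x)$.
- Level $k+1$ is one cell of probability $1/2$, labeled by $\chi_{s_k}(x)$.

Knowing $s_{j-1}$, a learner finds $s_{j,i}$ by alternating two queries of sample count one until one returns 1. They ask whether the example is in the relevant cell with label $\chi_{s_{j-1}}(x)$, and whether it is there with the opposite label. This takes at most $4km$ samples per bit in expectation. By Markov's inequality, $40k^2m^2\le N$ samples find all the bits with probability $9/10$.

Now take an $r$-round learner of total sample count $N'$, and choose the $s_j$ independently and uniformly. In a hybrid experiment, answer round $t$ with the labels on levels above $t$ replaced by fresh uniform signs. The distribution used in round $t$ depends only on $s_1,\dots,s_t$. Hence the queries of round $t$ are independent of $s_t,\dots,s_k$.

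For such a query $g$, put $\tilde g(x)=(g(x,+1)-g(x,-1))/2$. A cell on level $j>t$ changes the mean of $g$ between the two experiments by its probability times $\pm E_x[\tilde g(x)\chi_{s_{j-1}}(x)]$. By Parseval's identity, this Fourier coefficient has expected absolute value at most $2^{-m/2}/2$. Coupling the sampled bits one at a time, we can make the experiments agree except with probability $N'2^{-m/2}/2$.

In the hybrid, the final hypothesis is independent of $s_k$. Error $1/8$ requires correlation at least $1/2$ with $\chi_{s_k}$ on the last cell. By Parseval, this has probability at most $4\cdot2^{-m}\le1/8$. Therefore $2/3\le1/8+N'2^{-m/2}/2$, and $N'\ge2^{m/2}$. ■

## 5 The Third Result: Queries

**Theorem 3** *On a family of radius $R\ge\log2$, the algorithm $A$ can be simulated with error $\delta$ by an honest algorithm whose expected number of queries is $O(\sqrt{NR}\,\log^7(N/\delta))$ and whose expected total sample count is $O(N\log^{12}(N/\delta))$.*

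### 5.1 Why a New Technique Is Needed

The simulator of Section 4 asks every query on every path it guesses, so it makes at least $N$ queries. We now keep a hypothesis $Q$ for the unknown $P$, and run $A$ on answers guessed from $Q$. The proof has three parts.

1. A few queries locate the point where the guesses become noticeably wrong.
2. A few more correct the distribution of the guesses before that point, by rejection sampling.
3. If this block of guesses has length $\kappa$, we can lower $\mathsf{KL}(P\|Q)$ by about $1/\kappa$.

The lengths sum to about $N$ and their reciprocals to at most about $R$. So there are at most about $\sqrt{NR}$ blocks.

Let $n^*$ be the least power of two that is at least $2N/\delta$, and let $2^H$ be the least power of two exceeding $2Nn^*$. Put
$$\Lambda=\lceil C\log(N/\delta)\rceil,\qquad\theta=1/\Lambda,\qquad\eta=1/\Lambda^2,$$
where $C$ is a large absolute constant. In particular, $H+1\le\Lambda/10$. A quantity is *negligible* if it is at most $(N/\delta)^{O(1)}e^{-\Omega(\Lambda)}$, with implied constants independent of $C$.

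### 5.2 Estimating Real-Valued Functions

We use Bernstein's inequality and two other concentration bounds. The second is a form of an inequality of Pinelis [P94], and is proved in Appendix A.

**Lemma 3 (Random Signs, [A03])** *Let $d$ be a real vector, $\varepsilon_1,\dots,\varepsilon_m$ independent uniform sign vectors, and $0<\beta<1$. The average of the $\langle\varepsilon_i,d\rangle^2$ lies in $(1\pm\beta)\|d\|^2$ except with probability $2e^{-m\beta^2/12}$.*

**Lemma 4 (Martingales)** *Let $S=\sum_tw_tx_t$ be a finite sum adapted to a filtration. Each $x_t$ is a vector in a real inner product space, determined before time $t$, and each $w_t\in[-1,1]$ has conditional mean zero. If always $\sum_t\|x_t\|^2\le B^2$, then for $\lambda,a>0$,*
$$E[\cosh(\lambda\|S\|)]\le e^{\lambda^2B^2/2},\qquad\Pr[\|S\|>aB]\le2e^{-a^2/2}.$$

The next lemma is similar to estimates of Feldman [F17b].

**Lemma 5** *Let $k\le2^H$ be a positive integer and $\Phi:\mathcal Z\to[-8k,8k]$. A procedure $\mathsf{Mean}(\Phi,k)$ makes $O(\Lambda)$ queries of sample count $\Lambda^6k$ and returns $\hat u$ with*
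$$|\hat u|\le16k,\qquad|E[\hat u]-P[\Phi]|\le2^{-\Lambda}.$$
*If $w\ge1$ and $P[\Phi^2]\le\Lambda kw$, then $|\hat u-P[\Phi]|\le w\eta/3$ except with negligible probability.*

**Proof:** Let $b_j^+$ and $b_j^-$ be the binary digits of the positive and negative parts of $\Phi$, for $-\Lambda\le j\le\log_2(8k)$. Then $\sum_j2^j(b_j^+-b_j^-)$ is within $2^{-\Lambda}$ of $\Phi$. Query each digit with sample count $M=\Lambda^6k$, and let $\hat u$ be the same combination of the answers. This gives the first two claims.

The estimate is a sum of independent terms, each with range of length at most $8\Lambda^{-6}$. Its variance is at most
$$\sum_j4^jP[b_j^++b_j^-]/M\le P[\Phi^2]/M\le w\Lambda^{-5}.$$
By Bernstein's inequality, it deviates from its mean by more than $w\eta/4$ with probability at most $2e^{-\Omega(\Lambda)}$. Finally, $2^{-\Lambda}\le\eta/12$. ■

### 5.3 Guessing the Answers

As in [Y05], biased queries need separate treatment. Here the difficulty is that a rare answer can have a huge likelihood ratio. We remove it by tossing fair coins first.

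Fix the coins of $A$ and a hypothesis $Q$. Suppose a query $g$ of $A$ is pending. If $Q[g]>1/2$, we work with $1-g$ and complement the eventual answer. We give the query a *weight* $n$, initially 1, and aim to answer 1 with probability $nP[g]$. Define
$$a=nQ[g],\qquad\phi=ng-a,\qquad d=P[\phi]=nP[g]-a.$$
The query is processed in *steps* of two kinds.

- **Thinning step** ($a\le1/4$). Toss a fair coin. On tails, answer 0. On heads, double $n$. If $n$ would exceed $n^*$, halt $A$ with a failure symbol; we call this an *overflow*.
- **Answering step** ($a>1/4$). The *guessed* version answers 1 with probability $a$. The *true* version, used only in the analysis, answers 1 with probability $a+d$.

We always have $a\le1/2$. Since $\phi^2\le n^2g+a^2$,
$$|\phi|\le n,\qquad Q[\phi]=0,\qquad Q[\phi^2]\le n,\qquad P[\phi^2]\le n(1+|d|).\tag{2}$$

A *guessed run* starts from a state of $A$ between two queries, and takes thinning steps and guessed answering steps until $A$ halts. It uses no oracle. Index its steps by $t$, and put $W_t=n_1+\dots+n_t$. Its total weight $W$ is at most $2Nn^*<2^H$.

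We call the positive integers *ticks*, and regard step $t$ as being executed just after tick $W_t$. Define the nondecreasing function
$$v(k)=\Big(\sum_{t:\,W_t\le k}d_t^2\Big)^{1/2},\qquad v(0)=0.$$
The values $n_t,\phi_t,d_t$ are determined before step $t$ is executed. So the list of the $\phi_t$ with $W_t\le k$ is determined by the steps executed before tick $k$.

**Lemma 6** *Fix a guessed run and a tick $k\le2^H$, and write $v=v(k)$. There is a procedure $\mathsf{Test}(k)$ that reads only the $\phi_t$ with $W_t\le k$, and uses $O(\Lambda^4)$ queries and $O(\Lambda^{10}k)$ samples. It returns a number $\hat v$ and a function $\Phi$ such that, except with negligible probability,*

*(i) $|\hat v-\min\{v,\theta\}|\le\eta$;*

*(ii) if $v\ge\theta/2$, then $|\Phi|\le k$, $Q[\Phi]=0$, $Q[\Phi^2]\le\Lambda k$ and $P[\Phi]\ge\theta/4$.*

**Proof:** For $i=1,\dots,\Lambda^3$, form $\Phi_i=\sum_{W_t\le k}\varepsilon_{it}\phi_t$ with independent uniform signs, and let $\hat u_i=\mathsf{Mean}(\Phi_i,k)$. Let $s$ be the root mean square of the $\hat u_i$. Return $\hat v=\min\{s,\theta\}$ and $\Phi=\mathrm{sign}(\hat u_i)\Phi_i$, where $i$ maximizes $|\hat u_i|$.

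We ignore events of negligible probability. By (2) and Lemma 4, applied in $L^2(Q)$ and $L^2(P)$, every $i$ satisfies $Q[\Phi_i^2]\le\Lambda k$ and $P[\Phi_i^2]\le\Lambda k(1+v)$. Lemma 5 gives $|\hat u_i-P[\Phi_i]|\le(1+v)\eta/3$. Since $P[\Phi_i]=\sum_t\varepsilon_{it}d_t$, Lemma 3 with $\beta=\theta/3$ now gives
$$|s-v|\le\theta v/3+(1+v)\eta/3.$$
If $v\le\theta$, the right side is at most $\eta$. If $v>\theta$, the inequality implies $s\ge\theta-\eta$. This proves (i). For (ii), note that
$$P[\Phi]\ge s-(1+v)\eta/3\ge v(1-\theta/3-2\eta/3)-2\eta/3\ge\theta/4.$$
The remaining claims follow from (2). ■

An *ideal test* is $\mathsf{Test}(k)$ conditioned on (i) and (ii). Until the final proof, all tests are ideal.

### 5.4 Finding the End of a Block

Rejection sampling requires the end of a block to be a stopping time. An ordinary binary search with noisy tests would make it depend on later guesses. We avoid this by giving lower thresholds to the ticks that a binary search visits first.

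For $k\le2^H$, let $2^{\ell(k)}$ be the largest power of two dividing $k$, and set
$$\theta_k=\theta-3(\ell(k)+1)\eta\ \in\ [0.7\theta,\ \theta-3\eta].$$
Imagine an independent test at every tick. Tick $k$ *fires* if $k>W$, or if its test returns $\hat v>\theta_k$. Let $\kappa\le W+1$ be the first tick that fires. The *block* consists of the steps with $W_t<\kappa$.

**Lemma 7** *We have $v(\kappa-1)<\theta$. If $\kappa\le W$, then $v(\kappa)\ge\theta/2$. Moreover, $\kappa$ can be found by examining $O(\Lambda)$ ticks, all below $2\kappa$, and including $\kappa$ itself.*

**Proof:** If $k$ does not fire, then $\min\{v(k),\theta\}\le\theta_k+\eta<\theta$, so $v(k)\le\theta_k+\eta$. This gives the first claim. If $\kappa\le W$, then $v(\kappa)>\theta_\kappa-\eta\ge\theta/2$.

Suppose that $k$ does not fire, and that $k'<k$ has $\ell(k')<\ell(k)$. The test at $k'$ returns at most $v(k')+\eta\le\theta_k+2\eta<\theta_{k'}$. So $k'$ does not fire either.

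Examine the ticks $1,2,4,\dots$ until some $2^h$ fires. If $h=0$, we are done. Otherwise, by the last paragraph, no tick up to $2^{h-1}$ fires. Bisect the interval $(2^{h-1},2^h]$, keeping the left half when the midpoint fires and the right half when it does not. Every tick strictly inside the left half has smaller $\ell$ than the midpoint. Hence the retained interval always contains $\kappa$. ■

### 5.5 Correcting the Guesses

The *record* $\omega$ of a block consists of $\kappa$, the outcomes of its steps, and the outputs of the tests up to tick $\kappa$, including tests that the search skips. The record can equally be generated in order. At each tick, stop if it fires, and otherwise execute the step scheduled after it, if there is one.

Let $\mu$ be the distribution of the record. Let $\nu$ be its distribution when this ordered process uses true answering steps. These are well defined, because a step is executed only if its tick did not fire, and then $|d_t|<\theta$.

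Put $c_t=0$ for a thinning step. For an answering step, put $c_t=1/a_t$ if the outcome is 1 and $c_t=-1/(1-a_t)$ if it is 0. Then $|c_t|\le4$, and $c_t$ has conditional mean zero under $\mu$. The tests follow the same rules in both processes, so the density of $\nu$ with respect to $\mu$ is
$$L(\omega)=\prod_{t:\,W_t<\kappa}(1+c_td_t).$$
We cannot afford to estimate the factors separately. The next proof expresses their product through the mean of a single random function.

**Lemma 8** *A procedure $\mathsf{Accept}$ reads only $\kappa$ and the steps of the block, and uses $O(\Lambda^2)$ queries and $O(\Lambda^8\kappa)$ samples. It accepts with a probability $\alpha(\omega)\in[1/4,3/4]$ such that $E_\mu|\alpha-L/2|$ is negligible.*

**Proof:** Draw independent angles $\gamma_t\in[0,2\pi)$ with density $(1+\cos\gamma)/(2\pi)$, and let $\zeta_t=2e^{i\gamma_t}$. Then $E[\zeta_t]=1$ and $E[\zeta_t^j]=0$ for $j\ge2$, so $E[e^{\zeta_tx}]=1+x$. Summing over the block, define
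$$\Psi=\sum_t\zeta_tc_t\phi_t,\qquad u=P[\Psi]=\sum_t\zeta_tc_td_t.$$
Then $|\Psi|\le8\kappa$ and
$$E[e^u\mid\omega]=L(\omega).\tag{3}$$

Obtain $\Lambda$ independent estimates of $u$ by applying $\mathsf{Mean}(\cdot,\kappa)$ to the real and imaginary parts of $\Psi$. Replace any estimate of modulus above $1/4$ by zero, and call the results $\hat u_1,\dots,\hat u_\Lambda$. Put
$$U=1+\sum_{j=1}^{\Lambda}\frac{\hat u_1\cdots\hat u_j}{j!}.$$
We have $|U-1|\le e^{1/4}-1<1/2$. Accept with probability $\mathrm{Re}(U)/2$.

For the analysis, draw $\omega$ from $\mu$ in order, revealing $\zeta_t$ with the outcome of step $t$. The real and imaginary parts of $\zeta_tc_t/8$ lie in $[-1,1]$ and have conditional mean zero. Whether step $t$ belongs to the block is decided before it is executed. By Lemma 7 and (2), the block satisfies $\sum d_t^2\le\theta^2$ and $\sum P[\phi_t^2]\le2\kappa$.

Apply Lemma 4 in $\mathbb R$ and in $L^2(P)$. It shows that the event
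$$G:\qquad|u|\le1/8,\quad P[(\mathrm{Re}\,\Psi)^2]\le\Lambda\kappa,\quad P[(\mathrm{Im}\,\Psi)^2]\le\Lambda\kappa$$
fails with negligible probability. It also gives $E|e^u|^2\le2e^{128\theta^2}\le3$.

Fix $(\omega,\zeta)$ in $G$. By Lemma 5, each estimate has negligible bias, has modulus at most $32\kappa$, and is replaced by zero with negligible probability. So the common mean $u'$ of the $\hat u_j$ is negligibly far from $u$. By independence, $E[U\mid\omega,\zeta]=\sum_{j=0}^\Lambda(u')^j/j!$, which is negligibly far from $e^u$.

Outside $G$, Cauchy–Schwarz gives
$$E\big[(|U|+|e^u|)\mathbf 1_{G^c}\big]\le\tfrac32\Pr[G^c]+\sqrt{3\Pr[G^c]},$$
which is negligible. Together with (3), this proves the lemma. ■

### 5.6 Proof of Theorem 3

The simulator draws the coins of $A$, sets $Q=Q_0$, and repeats the following *phase*.

1. Generate a guessed run from the current state of $A$, find $\kappa$ by the search of Lemma 7, and call $\mathsf{Accept}$. Repeat this *trial* independently until a block is accepted. After $\Lambda$ rejections, halt with failure.
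2. Advance $A$ through the accepted block. If $A$ has halted, output its transcript or failure symbol, and stop.
3. Otherwise a query $g$ is pending, with some weight $n$. If $n=1$, answer it with one honest sample. If $n>1$, obtain the answer $\hat p$ to $(g,\Lambda n)$, and answer 1 with probability $\min\{1,n\hat p\}$.
4. Let $\Phi$ be the function returned by the test at $\kappa$. Replace $Q$ by the distribution proportional to $Qe^{\lambda\Phi}$, where $\lambda=\theta/(8\Lambda\kappa)$.

Every phase begins between two queries of $A$. So if $n>1$ in item 3, the last step of the block was a thinning step for $g$. Hence
$$nP[g]\le2(1/4+\theta)\le3/4.\tag{4}$$
By the Chernoff bound, item 3 answers 1 with probability negligibly far from $nP[g]$.

We compare the simulator with a *reference process*. This process draws each record from $\nu$, answers 1 in item 3 with probability exactly $nP[g]$, and is otherwise the same.

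**Lemma 9** *Let the reference process have $m$ phases, ending at ticks $\kappa_1,\dots,\kappa_m$. Let $S$ be the sum of all weights taken by all queries of $A$, including those in item 3. Then:*

*(a) its output is within distance $\delta/4$ of the transcript of $A$;*

*(b) $\sum_j\kappa_j\le S+1$ and $E[S]=O(\Lambda N)$;*

*(c) $E[m]=O(\Lambda^2\sqrt{NR})$.*

**Proof:** (a) Modify the process so that, at an overflow, it answers 1 with probability $2n^*P[g]$ and continues. This is a valid probability, as in (4). For a given query, consider the quantity that equals $nP[g]$ while the query is pending, and equals the answer afterwards. Tests leave it unchanged. Thinning steps, true answering steps and direct answers preserve its conditional expectation. So, given the history when the query is posed, its answer is 1 with probability $P[g]$.

Thus the modified process produces exactly the distribution of the transcript. The two processes agree unless there is an overflow, which has probability at most $N/(2n^*)\le\delta/4$.

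(b) In every phase but the last, $\kappa_j$ is at most the weight of the block plus the weight in item 3. In the last phase, it is the weight of the block plus one. A query reaches weight $n$ with probability at most $1/n$, so its weights have expected sum at most $1+\log_2n^*=O(\Lambda)$.

(c) In every phase but the last, Lemma 7 shows that Lemma 6(ii) applies at tick $\kappa$. Since $|\lambda\Phi|\le1$ and $Q[\Phi]=0$,
$$\log Q[e^{\lambda\Phi}]\le\lambda^2Q[\Phi^2]\le\lambda\theta/8.$$
The update therefore lowers $\mathsf{KL}(P\|Q)$ by
$$\lambda P[\Phi]-\log Q[e^{\lambda\Phi}]\ge\frac{\lambda\theta}8=\frac1{64\Lambda^3\kappa}.$$
The divergence starts at most $R$ and stays nonnegative, so $\sum_{j<m}1/\kappa_j\le64\Lambda^3R$. By Cauchy–Schwarz,
$$(m-1)^2\le\Big(\sum_{j<m}\frac1{\kappa_j}\Big)\Big(\sum_{j<m}\kappa_j\Big)\le64\Lambda^3R(S+1).$$
Now use (b) and Jensen's inequality. ■

**Proof: (of Theorem 3)** On every run, the simulator has at most $N+1$ phases and at most $\Lambda$ trials per phase, and it examines no tick above $2^H$. So it uses at most $(N\Lambda/\delta)^{O(1)}$ samples. Events of negligible probability therefore have negligible effect on its expected costs. In particular, we may replace its tests by ideal ones.

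A phase rejects all its trials with probability at most $(3/4)^\Lambda$. An accepted record has density $\alpha/E_\mu[\alpha]$ with respect to $\mu$. By Lemma 8, its distribution is negligibly far from $\nu$. Item 3 adds negligible error. Coupling phase by phase, we can make the simulator agree with the reference process except with negligible probability. For large $C$, Lemma 9(a) gives total error at most $\delta$.

By Lemmas 6, 7 and 8, a trial uses $O(\Lambda^5)$ queries and $O(\Lambda^{11}\kappa)$ samples. Given its starting state, a phase has at most 4 trials in expectation. By Lemma 9(c), the expected number of queries is $O(\Lambda^7\sqrt{NR})$.

For the sample count we must include rejected trials. Whether a trial is run is independent of its own record. So, given its starting state, a phase spends $O(\Lambda^{11}E_\mu[\kappa])$ samples on trials in expectation. Since $\alpha\ge1/4$, Lemma 8 gives
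$$E_\mu[\kappa]\le4E_\mu[\alpha\kappa]\le2E_\nu[\kappa]+\text{negligible}.$$
Sum over the phases, and use the coupling to pass to the starting states of the reference process. By Lemma 9(b), the trials cost $O(\Lambda^{11}E[S+1])=O(\Lambda^{12}N)$ in expectation. Item 3 adds $O(\Lambda E[S])=O(\Lambda^2N)$. ■

### 5.7 Applications

**Corollary 2** *Fix $\delta$. On a family of radius $R\ge\log2$, the algorithm $A$ can be simulated with error $\delta$ by $\tilde O(\sqrt{NR})$ queries to $\mathsf{VSTAT}(n)$, where $n=\tilde O(N)$. This holds against every adversary, and the query bound holds on every run.*

**Proof:** Apply Theorem 3 with error $\delta/4$. Stop the simulator before either cost exceeds $4/\delta$ times its bound. By Markov's inequality, the error is at most $3\delta/4$. The total sample count is now always at most some $N'=\tilde O(N)$.

We then follow the argument of [FGR+17], using one oracle call per query. Let $n=\lceil64N'/\delta^2\rceil$. To answer $(g,M)$, ask $\mathsf{VSTAT}(n)$ for $g$ and clip its reply to $[1/n,1-1/n]$. Call the result $q$, and return the average of $M$ independent coins of bias $q$.

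Put $p=P[g]$, $\Delta=|p-q|$ and $w=q(1-q)\ge1/(2n)$. Clipping preserves the tolerance, and $p(1-p)\le w+\Delta$. Hence $\Delta^2\le\max\{1/n^2,(w+\Delta)/n\}$, which implies $\Delta^2\le8w/n$. Thus $\mathsf{kl}(p\|q)\le8/n$.

Compare this run with one that consults the same adversary but tosses coins of bias $p$. By the chain rule, their divergence is at most $8N'/n$. By Pinsker's inequality, their distance is at most $\delta/4$. ■

An adversarial oracle of additive tolerance $1/n$ is a valid $\mathsf{VSTAT}(n)$ oracle, so the corollary also applies to Kearns's model.

The number of queries is nearly optimal in both Theorem 3 and Corollary 2. An algorithm with $q\le N$ adversarial queries of tolerance $N^{-O(1)}$ can be run with an honest oracle in $q$ rounds and total sample count $N^{O(1)}$. An honest algorithm with $q$ queries already has at most $q$ rounds. By Theorem 2(b), a general simulation with error $1/10$ and polynomial resources needs $q=\Omega(\sqrt N/\log N)$, even for concept classes.

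## 6 Conclusion and Future Work

For concept learning under a known distribution, $\sqrt N$ governs three features of an honest algorithm of total sample count $N$: how much it can learn, how many rounds it needs, and how many queries it needs. Several questions remain.

- **Logarithmic factors.** We did not optimize the powers in Theorem 3. For constant error, do $O(\sqrt N)$ queries and total sample count $O(N)$ suffice?
- **Running time.** The simulator maintains a distribution on $\mathcal Z$. For which families can it run in time nearly linear in that of $A$?
- **A characterization.** The SQ-dimension and the squared metric entropy give different lower bounds on the total sample count. Is there a natural quantity that determines it, for every class, up to logarithmic factors?

## A Proof of the Martingale Inequality

**Proof: (of Lemma 4)** Fix vectors $s,x$, and let $w\in[-1,1]$ have mean zero. By convexity in $w$,
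$$E[\cosh(\lambda\|s+wx\|)]\le\tfrac12\cosh(\lambda\|s+x\|)+\tfrac12\cosh(\lambda\|s-x\|).$$
The function $y\mapsto\cosh(\lambda\sqrt y)$ is convex on $y\ge0$, since its power series has nonnegative coefficients. Also, $\|s\pm x\|^2=\|s\|^2+\|x\|^2\pm2\langle s,x\rangle$. So the right side does not decrease when $\langle s,x\rangle$ is replaced by $\|s\|\|x\|$. It then equals
$$\cosh(\lambda\|s\|)\cosh(\lambda\|x\|)\le\cosh(\lambda\|s\|)\,e^{\lambda^2\|x\|^2/2}.$$
Writing $S_t$ for the partial sums, it follows that $\cosh(\lambda\|S_t\|)\exp(-\frac{\lambda^2}2\sum_{j\le t}\|x_j\|^2)$ is a supermartingale starting at 1. This gives the first inequality. The second is trivial for $B=0$, and otherwise follows from Markov's inequality with $\lambda=a/B$. ■
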